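\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bxy}{\beta_{x\to y}}
\newcommand{\byx}{\beta_{y\to x}}

\begin{document}

\title{\bf A short proof of identification for bidirectional proximal causal inference without the reduced form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proxies of an unmeasured confounder can reveal causal effects that ordinary adjustment cannot. Min, Zhang and Luo showed that this remains so when two variables affect each other in a linear system, provided that the regression of each proxy on the other proxy and the covariates is nonlinear. Their approach solves the system, identifies coefficients of the resulting reduced form, and takes ratios. In this paper, we prove their theorem with none of these three steps. We show that each causal effect is the only number that places a certain conditional mean in a linear space determined by the observed distribution. The proof takes a few lines and uses only iterated expectations and closure of that space under linear combinations. We also show that the nondegeneracy conventions of the model cannot be dropped, and we express each effect as a ratio of two observable moments.
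\end{abstract}

\noindent\textbf{\textit{Keywords:}} bidirectional causality, identification, proxy variables, simultaneous equations, unmeasured confounding

\section{Introduction}

An association between two variables in an observational study may have several sources. The first variable may affect the second, the second may affect the first, and an unrecorded factor may affect both. In economic and biological systems all three can be present together, as with health and income. Adjustment for measured covariates does not separate them. Before estimating anything, one must therefore ask whether the observed distribution determines the causal effects.

The proximal framework addresses unmeasured confounding through two auxiliary variables, a negative control exposure and a negative control outcome \citep{kuroki2014,miao2018,miao2024}. In linear models, the conditional mean of the negative control outcome can stand in for that of the confounder. This substitution underlies proximal two-stage least squares \citep{tchetgen2024,liu2024}.

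However, these methods condition on the exposure, and under feedback the exposure depends on the error of the outcome equation. \citet{min2025} overcame this difficulty. Their main theorem identifies the effects in both directions when two conditional means of the proxies are nonlinear. They write each effect as a ratio of reduced-form coefficients, so that the task becomes the identification of those coefficients. Later work treats other bidirectional models: \citet{deng2026} study binary outcomes with valid instruments, again through a reduced form, and \citet{mo2026} use independent component analysis in Mendelian randomization. We know of no other proof of the theorem of \citet{min2025}.

In this paper, we prove that theorem directly from the structural equations. If two values of one effect fitted the data, the conditional means of both primary variables would lie in the span of the constant, the covariates and the proxy regression. The equation for the opposite direction would then force the proxy regression to be linear. The model and the theorem are due to \citet{min2025}, and the ingredients of our argument also have precedents. The substitution for the confounder is the proximal one described above. The observation that a nonlinear conditional mean rules out collinearity appears, for example, in \citet[Lemma 3]{gao2023}. Studying identification through linear combinations of structural equations is classical \citep{koopmans1949,fisher1966}. Our contribution is to combine these ideas so that the system is never solved and no auxiliary parameter has to be identified. No proof below relies on a cited result.

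Section~\ref{sec:method} sets out the model, states the theorem, compares the two arguments, and examines the standing conditions. Section~\ref{sec:est} gives an explicit formula for the effects, and Section~\ref{sec:conc} concludes. All proofs are in the Supplementary Material that follows the references, with that of the main theorem in Section~\ref{sec:proof}.

\section{Methodology}\label{sec:method}

\subsection{Background and Preliminaries}

We use the notation of \citet{min2025}. The observed variables are two scalar primary variables $X$ and $Y$, two scalar proxies $Z$ and $W$, and a covariate vector $V$. The confounder $U$ is scalar and unobserved. Coefficients of $V$ are row vectors. The primary variables satisfy
\begin{equation}\label{eq:primary}
\begin{aligned}
X&=\alpha_0+\byx Y+\alpha_vV+\alpha_zZ+\alpha_uU+\epsilon_x,\\
Y&=\gamma_0+\bxy X+\gamma_vV+\gamma_wW+\gamma_uU+\epsilon_y,
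\end{aligned}
\end{equation}
where $\E(\epsilon_x\mid Z,W,V,U)=\E(\epsilon_y\mid Z,W,V,U)=0$. The proxies satisfy
\begin{equation}\label{eq:proxy}
Z=\delta_0+\delta_uU+\delta_vV+\epsilon_z,\qquad
W=\eta_0+\eta_uU+\eta_vV+\epsilon_w,
\end{equation}
where $\E(\epsilon_z\mid U,V,W)=\E(\epsilon_w\mid U,V,Z)=0$. We assume that the conditional means written in this paper exist; finite first moments suffice.

Equalities between random variables hold almost surely. A variable is \emph{linear} in some others if it equals a constant plus a linear combination of them, and \emph{nonlinear} otherwise. A parameter is \emph{identifiable} if it has the same value in every specification of \eqref{eq:primary} and \eqref{eq:proxy} that produces the given distribution of $(X,Y,Z,W,V)$.

In the model of \citet{min2025}, $Z$ acts directly on $X$ and $W$ acts directly on $Y$, so that $\alpha_z\ne0$ and $\gamma_w\ne0$. It is also implicit there that neither proxy is collinear with the covariates. We record these conventions as
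\begin{equation}\label{eq:relevance}
\alpha_zZ\ \text{is not linear in }V,\qquad
\gamma_wW\ \text{is not linear in }V.
\end{equation}
The first is used only for $\bxy$, and the second only for $\byx$. Section~\ref{sec:sharp} shows that stating them loses no case in which the effect is identifiable.

\subsection{Identification under the bidirectional causal model}

The following is Theorem 1 of \citet{min2025}, with a description of each effect added.

\begin{theorem}\label{thm:main}
Consider models \eqref{eq:primary} and \eqref{eq:proxy} with the conventions \eqref{eq:relevance}.
\begin{enumerate}
\item[(i)] If $\E(W\mid V,Z)$ is nonlinear in $(V,Z)$, then $\bxy$ is identifiable. It is the only number $b$ for which $\E(Y-bX\mid V,Z)$ is linear in $V$ and $\E(W\mid V,Z)$.
\item[(ii)] If $\E(Z\mid V,W)$ is nonlinear in $(V,W)$, then $\byx$ is identifiable. It is the only number $b$ for which $\E(X-bY\mid V,W)$ is linear in $V$ and $\E(Z\mid V,W)$.
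\end{enumerate}
\end{theorem}

The proof of part (i) uses three equations, each for one purpose. The equation for $W$ removes the confounder. The equation for $Y$ shows that $\bxy$ has the stated property. The equation for $X$ shows that no other number has it.

For comparison, we recall the reduced-form route.\footnote{We describe the route from Sections 2.2 and 3 of \citet{min2025}. Their detailed proof is in an online supplement that we have not seen.} It first inverts \eqref{eq:primary} by means of the factor $(1-\bxy\byx)^{-1}$, which produces ten new coefficients and two composite errors. It then identifies the coefficients $\theta_z$ and $\mu_z$ of $Z$ in the two solved equations, through regressions in which $\E(W\mid V,Z)$ accounts for $U$. Finally, it recovers $\bxy$ as $\mu_z/\theta_z$. Once $U$ has been eliminated, the middle step could be delegated to \citet[Theorem 1 and Lemma 3]{gao2023}. This moves the inversion of a moment matrix into a citation and leaves the other two steps in place.

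Our proof keeps the substitution for $U$ and a one-sentence use of nonlinearity. In place of the inversion, the two regressions and the ratio, it subtracts two candidate solutions. It needs no second moments and no rank condition on $V$. It does not use the stability condition $|\bxy\byx|<1$, which \citet{min2025} impose for the equilibrium interpretation of the model. Part (i) also makes no use of the equation for $Z$, and its proof is unchanged if a multiple of $W$ is added to the equation for $X$.

\subsection{Sensitivity to the standing conditions}\label{sec:sharp}

The original statement of the theorem leaves \eqref{eq:relevance} and the dimension of $U$ to the context. The next result shows that our reading of both is necessary.

\begin{proposition}\label{prop:sharp}
Take any specification of \eqref{eq:primary} and \eqref{eq:proxy} with $|\bxy\byx|<1$. Suppose that either (a) $\alpha_zZ$ is linear in $V$, or (b) the model is enlarged to allow a two-dimensional confounder. Then $\bxy$ is not identifiable, even among specifications that satisfy the stability condition. The same holds for $\byx$, with $\gamma_wW$ in place of $\alpha_zZ$.
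\end{proposition}

Proposition~\ref{prop:sharp} applies whether or not the proxy regressions are nonlinear. Thus Theorem~\ref{thm:main} covers every case of the original statement in which its conclusion can hold.

\section{Estimation}\label{sec:est}

Although the proof of Theorem~\ref{thm:main} is a uniqueness argument, it also yields a formula. We state it for $\bxy$; the formula for $\byx$ follows by exchanging $(X,Z)$ with $(Y,W)$.

\begin{proposition}\label{prop:ratio}
Assume the conditions of Theorem~\ref{thm:main}(i), and suppose that the observed variables have finite second moments. Let $G$ be the residual from the population least squares regression of $Z$ on $1$, $V$ and $\E(W\mid V,Z)$. Then $\E(GX)\ne0$ and
\[
\bxy=\frac{\E(GY)}{\E(GX)}.
\]
\end{proposition}

The residual $G$ thus acts as an instrument for $X$, even though $Z$ itself may be confounded. This is in the spirit of \citet{miao2024}, who use a negative control outcome to repair an invalid instrument.

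In a sample, let $\hat W$ be a fitted value for $\E(W\mid V,Z)$, and let $\hat G$ be the least squares residual of $Z$ on $(1,V,\hat W)$. If $\hat G\neq0$, the coefficient of $Z$ in the regression of any variable $A$ on $(1,Z,V,\hat W)$ is $\sum_i\hat G_iA_i/\sum_i\hat G_i^2$ \citep{frisch1933}. The sample ratio $\sum_i\hat G_iY_i/\sum_i\hat G_iX_i$ is therefore the bidirectional two-stage least squares estimator of \citet{min2025} when $\hat W$ comes from their first stage. We refer to that paper for its asymptotic and numerical properties.

\section{Conclusion}\label{sec:conc}

We have proved the bidirectional proximal identification theorem without solving the feedback system. Each effect is characterized by its own structural equation, and the opposite equation serves only to exclude a second value.

This division suggests a direction for further work. If the equation for $X$ is replaced by a nonlinear one, the same argument identifies $\bxy$ whenever $\E(W\mid V,Z)$ is nonlinear and $\E(X\mid V,Z)$ is not linear in $V$ and $\E(W\mid V,Z)$. Both conditions concern the observed distribution alone. We have not studied which nonlinear feedback mechanisms guarantee the second.

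\bigskip
\begin{center}
{\Large\bf Supplementary Material}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Write $\bar A=\E(A\mid V,Z)$, and let $\cS$ be the linear span of $1$, the components of $V$, and $\bar W$. By iterated expectations, $\bar\epsilon_x=\bar\epsilon_y=\bar\epsilon_w=0$. Since $\bar W=\eta_0+\eta_u\bar U+\eta_vV$ is nonlinear, $\eta_u\ne0$, and so $\bar U\in\cS$. Conditioning \eqref{eq:primary} on $(V,Z)$ now gives
\begin{equation}\label{eq:key}
\bar Y-\bxy\bar X\in\cS,\qquad
\bar X-\byx\bar Y-\alpha_zZ\in\cS.
\end{equation}

Suppose that $\bar Y-b\bar X\in\cS$ for some $b\ne\bxy$. Subtracting this from the first relation gives $\bar X\in\cS$, and hence $\bar Y\in\cS$. The second relation then gives $\alpha_zZ\in\cS$, say $\alpha_zZ=c_0+c_vV+c_w\bar W$. This is impossible: $c_w=0$ contradicts \eqref{eq:relevance}, and $c_w\ne0$ makes $\bar W$ linear in $(V,Z)$.

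Thus $\bxy$ is the only $b$ with $\bar Y-b\bar X\in\cS$. This property of $b$ depends only on the observed distribution, and by the first paragraph the effect in every specification producing that distribution has it. This proves (i). Exchanging $(X,Z)$ with $(Y,W)$ proves (ii).
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Adding $t$ times the first equation of \eqref{eq:primary} to the second gives
\begin{align*}
(1-t\byx)Y={}&(\gamma_0+t\alpha_0)+(\bxy-t)X+(\gamma_v+t\alpha_v)V+\gamma_wW\\
&+(\gamma_u+t\alpha_u)U+t\alpha_zZ+(\epsilon_y+t\epsilon_x).
\end{align*}
The last term has mean zero given $(Z,W,V,U)$. In case (a), absorb $t\alpha_zZ$ into the intercept and the term in $V$. In case (b), take $(U,Z)$ as the confounder and absorb $t\alpha_zZ$ into the confounder term. The equation for $Z$ then holds with zero error, and the conditioning sets for the other three errors are unchanged.

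In either case, for small $t\ne0$, division by $1-t\byx$ gives a valid second equation of \eqref{eq:primary} for the same observed variables. Its coefficient of $X$ is
\[
\frac{\bxy-t}{1-t\byx}
=\bxy-\frac{t(1-\bxy\byx)}{1-t\byx}\ne\bxy.
\]
We keep the equations for $X$ and $W$. The stability condition persists for small $t$ by continuity. Hence $\bxy$ is not identifiable, and the claim for $\byx$ follows by symmetry.
\end{proof}

\section{Proof of Proposition~\ref{prop:ratio}}

\begin{proof}
The residual $G$ is a function of $(V,Z)$ orthogonal to $\cS$. Section~\ref{sec:proof} showed that $\alpha_zZ\notin\cS$, so $\alpha_z\neq0$ and $\E(GZ)=\E(G^2)>0$. Multiplying the two expressions in \eqref{eq:key} by $G$ and taking expectations gives
\[
\E(GY)=\bxy\E(GX),\qquad
\E(GX)-\byx\E(GY)=\alpha_z\E(G^2)\ne0.
\]
If $\E(GX)=0$, the first equality gives $\E(GY)=0$, which contradicts the second. We may therefore divide the first equality by $\E(GX)$.
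\end{proof}

\end{document}
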